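\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\hu}{\hat{\bu}}
\newcommand{\hw}{\hat{\bw}}
\newcommand{\hbeta}{\hat{\bbeta}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hR}{\hat{R}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\Rsrc}{\hat{R}^{\mathrm{src}}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GTL}{\texttt{GreedyTL}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{\emph{#1}}}

\newtheorem{theorem}{Theorem}
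\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Generalization Bounds\\ for Greedy Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the generalization bound of Kuzborskij, Orabona and Caputo for \GTL{}, an algorithm that selects and combines a few source hypotheses out of many.
The known proof rests on local Rademacher complexities, Dudley's integral and fat-shattering estimates.
We give a self-contained proof from Markov's inequality, Jensen's inequality and Hoeffding's lemma.
It covers all values of the parameters and is independent of the feature dimension.
We also obtain their second bound, with a better constant, by looking only at the first greedy step.
The printed statement of the main bound needs two corrections, and we show by examples that both are necessary.
\end{abstract}

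\section{Introduction}
A learner with few examples of a new task often has many classifiers that were trained on other tasks.
Hypothesis Transfer Learning studies how to use these \emph{source hypotheses} when the data behind them are unavailable~\cite{KO13}.
For large pools of sources, Kuzborskij, Orabona and Caputo~\cite{KOC} proposed \GTL{}, which picks $k$ sources and features by forward regression with an $L2$ penalty.
Their main theorem says that its generalization gap on $m$ examples decays as $1/m$ when the selected sources fit the target, and as $1/\sqrt m$ otherwise.
A second theorem compares its output to the best subset of size $k$.

The proofs in~\cite{KOC} are brief because they call on two substantial results: the optimistic-rate theorem of Srebro, Sridharan and Tewari~\cite{SST}, and the analysis of forward regression by Das and Kempe~\cite{DK}.
The goal of this paper is to prove both theorems from first principles, without either result.
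For the first, we approximate the predictor by averages of $2,4,8,\ldots$ random vectors, and apply one exponential inequality to each doubling.
The argument needs no symmetrization, covering numbers or concentration of suprema.
For the second, a short computation shows that the first greedy step already achieves what is required.

Read literally, the main theorem of~\cite{KOC} is false, for two reasons.
Its $\tO$ must be allowed to depend on the number $n$ of sources, and in our bound it does so through one factor of $\log n$.
Also, the empirical risk of the selected sources must be measured before truncation, which is how the algorithm measures it.
We prove the theorem with these two corrections and no additional assumption.

After discussing earlier work (Section~\ref{sec:related}), we fix the setting (Section~\ref{sec:setting}) and state the algorithm and its guarantees (Section~\ref{sec:greedy}).
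Section~\ref{sec:examples} gives the examples behind the corrections.
The proofs are in the appendix.

\section{Related Work}
\label{sec:related}
The only proof of the bound for \GTL{} that we know is the one in~\cite{KOC}.
It estimates a Rademacher complexity and substitutes it into~\cite[Theorem~1]{SST}.
The latter is proved by passing from Rademacher complexity to fat-shattering dimension, then to $L_\infty$ covering numbers, then through Dudley's integral to a local Rademacher complexity, and finally by invoking a localization theorem of Bousquet~\cite{Bousquet}.
From~\cite{SST} we keep one idea: a square changes slowly where it is small.
Kuzborskij and Orabona~\cite{KO17} later gave another Rademacher analysis of transfer with smooth losses.
There the source weights are an input to the algorithm, so the selection of sources is not analyzed.

The tools we use are known.
Sampling from a convex combination is Maurey's method~\cite{Pisier}, used for margin bounds in~\cite{SFBL}.
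Gaussian perturbation of a linear predictor comes from PAC-Bayesian margin bounds~\cite{LS,McAllester}.
Audibert and Bousquet~\cite{AB} combined PAC-Bayesian bounds with chaining.
Our Lemma~\ref{lem:dev} is a version of Delyon's self-normalized inequality~\cite{Delyon} followed by the usual change of measure; see~\cite{CWR} for bounds of this type.
A recent passage from randomized to deterministic predictors for smooth losses~\cite{LCG} uses Rademacher complexities and gives rates of order $1/\sqrt m$.

Closest to our argument is the proof of the restricted isometry property by Haviv and Regev~\cite{HR}, which follows Bourgain~\cite{Bourgain}.
They also apply Maurey's method at dyadic scales and avoid symmetrization.
They treat untruncated squares on an $L1$ ball, and their sharper bound uses a doubly indexed family of nets that splits the points by the size of the function.
Here a shift of the residual replaces that splitting.
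This leaves a single telescoping sum, which handles features and sources together.

\section{Transfer Learning through Subset Selection}
\label{sec:setting}
\runin{Definitions.}
The examples $(\bx_i,y_i)_{i=1}^m$ are i.i.d., with $\bx_i$ in the Euclidean unit ball of $\R^d$ and $y_i\in\{-1,1\}$.
For a function $g(\bx,y)$, we write $Pg$ for its expectation and $\hP g$ for its average over the sample.
The sources $h_1,\ldots,h_n$ are fixed before the sample is drawn, and $\tau:=\max_i\|h_i\|_\infty^2$.
A vector $\bu=(\bw,\bbeta)\in\R^d\times\R^n$ defines a predictor and its truncated loss,
\[
f_{\bu}(\bx):=\bw^\top\bx+\sum_{i=1}^n\beta_ih_i(\bx),
\qquad
\ell_{\bu}(\bx,y):=\big(y-\T(f_{\bu}(\bx))\big)^2\in[0,4],
\]
where $\T$ is the projection onto $[-1,1]$.
The risk is $R(\bu):=P\ell_{\bu}$ and the empirical risk is $\hR(\bu):=\hP\ell_{\bu}$.
The untruncated empirical risk $\hQ(\bu):=\hP(y-f_{\bu})^2$ satisfies $\hR(\bu)\le\hQ(\bu)$.

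\runin{Source Selection.}
Given $\lambda>0$ and $1\le k\le d+n$, the $k$-Source Selection problem of~\cite{KOC} asks for a minimizer $\bu^\star$ of
\[
F(\bu):=\hQ(\bu)+\lambda\|\bu\|_2^2
\qquad\text{subject to}\qquad \|\bu\|_0\le k .
\]
Since $F(\bzero)=1$, every feasible vector that does at least as well as $\bzero$ belongs to
\[
\sU:=\big\{\bu=(\bw,\bbeta):\ \lambda\|\bu\|_2^2\le1,\ \|\bbeta\|_0\le k\big\}.
\]

\section{Greedy Algorithm for $k$-Source Selection}
\label{sec:greedy}
\noindent\textbf{GreedyTL}~\cite{KOC}\textbf{.}
\emph{For a set $S$ of coordinates, let $\bu_S$ minimize $F$ among the vectors supported in $S$.
Starting from $S=\varnothing$, add $k$ times the coordinate that makes $F(\bu_S)$ smallest.
Return $\hu=(\hw,\hbeta):=\bu_S$.}

\runin{Theoretical Guarantees.}
The bounds are expressed through
\[
K:=\frac{1+k\tau}{\lambda},\qquad \theta:=\frac Km .
\]
We assume $\theta\le1$, as otherwise the claims of~\cite{KOC} follow from $R\le4$.
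For $\delta\in(0,1)$, put
\[
J:=\lfloor\log_2m\rfloor+1,\qquad
L:=\ln\frac{2}{\theta^2},\qquad
\Lambda:=\ln\frac{5nJ}{\theta\delta},\qquad
\xi:=96J^2L\Lambda\,\theta=\tO\Big(\frac{1+k\tau}{\lambda m}\Big).
\]
We first state the main bound, which is Theorem~2 of~\cite{KOC} in corrected form.

\begin{theorem}
\label{thm:main}
With probability at least $1-\delta$, every $\bu\in\sU$ satisfies
\begin{equation}
\label{eq:uniform}
R(\bu)-\hR(\bu)\le 6\sqrt{\xi\,\hR(\bu)}+5\xi .
\end{equation}
The output of \GTL{} lies in $\sU$ and has $\hR(\hu)\le\min\{1,\Rsrc\}$, where $\Rsrc:=\hQ(\bzero,\hbeta)$.
Hence, on the same event,
\[
R(\hu)-\hR(\hu)\le\tO\left(\frac{1+k\tau}{\lambda m}+\sqrt{\min\{1,\Rsrc\}\,\frac{1+k\tau}{\lambda m}}\right).
\]
\end{theorem}

The theorem does not depend on how the support was chosen, so it also covers the randomized variant \texttt{GreedyTL-59} of~\cite{KOC}.
The printed statement has $\hR(\bzero,\hbeta)$ in place of $\hQ(\bzero,\hbeta)$.
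That form follows from~\eqref{eq:uniform} whenever $\hR(\hu)\le\hR(\bzero,\hbeta)$.
This holds if the source combination stays in $[-1,1]$ on the sample, and also if the final weights are fitted with the truncated loss.

To see where the rate comes from, ignore logarithms.
An average of $N$ suitable random vectors predicts like $\bu$ up to an error $\sqrt{K/N}$, and it costs $N$ units of relative entropy.
Doubling $N$ should change the loss by about $\sqrt{K\ell_{\bu}/N}$.
Each doubling then adds $\sqrt{(KR/N)(N/m)}=\sqrt{KR/m}$ to the gap, whatever $N$ is, and there are only $\log m$ doublings.
The one obstacle is that a crude approximation may have a large loss where $\bu$ has none.
We remove it by subtracting the approximation error from the residual before squaring.

We now turn to Theorem~3 of~\cite{KOC}, which involves
\[
\Rsrc_\lambda:=\min_{S\subseteq\{1,\ldots,n\},\ 1\le|S|\le k}\left\{\frac{\lambda}{|S|}+\frac1{|S|}\sum_{i\in S}\hP(y-h_i)^2\right\}.
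\]

\begin{theorem}
\label{thm:approx}
Let $0\le\gamma<\frac{1+\lambda}{6k}$ and $\kappa:=\frac{(k-1)\gamma}{1+\lambda}$.
On the event of Theorem~\ref{thm:main}, if $\hP h_i^2=1$ for all $i$ and $\hP(h_ih_j)\le\gamma$ for all $i\ne j$, then
\[
R(\hu)\le(1+\kappa)\Rsrc_\lambda+7\sqrt{\xi\,\Rsrc_\lambda}+5\xi .
\]
\end{theorem}

This is stronger than the statement in~\cite{KOC}, which bounds only $R(\hu)-\hR(\bu^\star)$ and has $16(k+1)^2$ in place of $k-1$.
It also needs the assumption on the sample correlation matrix only for the sources.
The approximation ratio of~\cite[Corollary~1]{KOC} is not used, and we do not reprove it.

\section{Examples}
\label{sec:examples}
In this section we show that neither correction can be avoided.
The proofs do not rely on it.

\subsection{Number of Sources}
Let $x$ be uniform on a symmetric set of $2m^3$ points of $(-1,1)$, and let $y$ be an independent uniform sign.
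Take as sources all $\pm1$-valued functions of mean zero, and let $k=\lambda=1$, so that $K=2$.
With probability at least $1-1/m$ the inputs are distinct, and then some source reproduces all the labels.
\GTL{} returns one half of such a source, so $\hR(\hu)=1/4$ and $R(\hu)=5/4$.
The gap is $1$ although $K/m\to0$, so the bound must depend on $n$.
This dependence is lost in~\cite{KOC} because the support of $\bbeta$ is held fixed in the Rademacher computation.

\subsection{Truncation of the Source Risk}
Let $x$ be uniform on $\{\pm\frac13,\pm\frac23,\pm1\}$ and $y=\operatorname{sign}x$.
There is one source, an odd function $h$ with values $2,3,5$ at $\frac13,\frac23,1$, and $k=2$.
The population least-squares solution is $(w,\beta)=(-2,\frac23)$.
Indeed, its margins $yf_{\bu}(x)$ at the three values of $|x|$ are $(\frac23,\frac23,\frac43)$, and the residual $(\frac13,\frac13,-\frac13)$ is orthogonal to $(1,2,3)$ and $(2,3,5)$.
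Its truncated losses $(\frac19,\frac19,0)$ are not all equal, and the margins $(\frac43,2,\frac{10}3)$ of its source part all exceed $1$.
By continuity, both properties hold for the population ridge solution $\bu_\lambda$ at a small fixed $\lambda>0$.

As $m\to\infty$ we have $\hu\to\bu_\lambda$ in probability.
So $\hR(\bzero,\hbeta)=0$ with probability tending to one, and the printed theorem would give a gap of $\tO(1/m)$.
However, the gap is $\sum_t(\frac13-\hat p_t)\,\ell_{\hu}(t,1)$, where $\hat p_t$ is the frequency of $|x|=t$.
By the central limit theorem and Slutsky's lemma, $\sqrt m$ times the gap tends to a centered normal law of variance $\operatorname{Var}\ell_{\bu_\lambda}>0$.
The printed bound therefore fails with probability tending to $1/2$.
Both $x$ and $h$ are centered, and rescaling them to unit variance does not affect the argument.
The step at fault is the comparison with $(\bzero,\hbeta)$ in~\cite[Lemma~1]{KOC}, which is valid for $\hQ$ but not for $\hR$.

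\section{Conclusions}
In this work we gave elementary proofs of the two risk bounds for \GTL{}, after correcting the statement of the first.
That bound uses only the norm and the sparsity of the output, and the greedy rule enters the second only through its first step.
We have not tried to optimize the logarithmic factors.

\appendix
\section{Proofs}
We write $\KL$ for relative entropy and $t_+:=\max\{t,0\}$.
Hoeffding's lemma states that a random variable $X\in[-c,c]$ satisfies $\E e^{t(X-\E X)}\le e^{c^2t^2/2}$ for all real $t$.

The proof of Theorem~\ref{thm:main} uses two lemmas.
The first is a deviation inequality in which only second moments appear.

\begin{lemma}
\label{lem:dev}
Fix a bounded measurable function $g_\omega(\bx,y)$ of $(\omega,\bx,y)$, a distribution $\pi$ for $\omega$, and $\eta,\delta'>0$.
With probability at least $1-\delta'$, every distribution $\rho$ satisfies
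\[
\E_{\omega\sim\rho}(P-\hP)g_\omega\le\frac\eta2\,\E_{\omega\sim\rho}(P+\hP)g_\omega^2+\frac{\KL(\rho\|\pi)+\ln(1/\delta')}{\eta m}.
\]
\end{lemma}

\begin{proof}
For all real $t$ we have $e^{-t-t^2/2}\le1-t+t^2/2$.
For $t\ge0$ this follows from $e^{-t}\le1-t+t^2/2$, and for $t<0$ from $-t-t^2/2\le\ln(1-t)$.
Putting $t=\eta g_\omega$ and using $1+z\le e^z$ gives
\[
P\exp\big(-\eta g_\omega-\tfrac{\eta^2}2g_\omega^2\big)\le\exp\big(-\eta Pg_\omega+\tfrac{\eta^2}2Pg_\omega^2\big).
\]
Let $G_\omega:=m\eta(P-\hP)g_\omega-\frac{m\eta^2}2(P+\hP)g_\omega^2$.
By independence of the examples, $e^{G_\omega}$ has expectation at most $1$ for each $\omega$.
By Markov's inequality, $\E_\pi e^{G_\omega}\le1/\delta'$ with probability at least $1-\delta'$.
On this event, for any $\rho$ with $\KL(\rho\|\pi)<\infty$, Jensen's inequality gives
\[
\E_\rho G_\omega-\KL(\rho\|\pi)=\E_\rho\ln\frac{e^{G_\omega}}{d\rho/d\pi}\le\ln\E_\pi e^{G_\omega}\le\ln\frac1{\delta'} .\qedhere
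\]
\end{proof}

The second lemma replaces $\bu$ by a random vector.

\begin{lemma}
\label{lem:random}
There is a distribution $\pi$ on $\R^{d+n}$, independent of the sample, with the following property.
For each $\bu\in\sU$ there is a distribution $\rho_{\bu}$ such that $\KL(\rho_{\bu}\|\pi)\le\frac12+\ln(2n)$ and
\[
\E_{\ba\sim\rho_{\bu}}\,e^{t(f_{\ba}(\bx)-f_{\bu}(\bx))}\le e^{Kt^2/2}\qquad\text{for all }\bx\text{ and }t.
\]
\end{lemma}

\begin{proof}
Let $V\subset\R^n$ consist of the $2n$ signed coordinate vectors of length $\sqrt{k/\lambda}$.
Since $\|\bbeta\|_1\le\sqrt k\,\|\bbeta\|_2\le\sqrt{k/\lambda}$, some distribution $\nu$ on $V$ has mean $\bbeta$.
Take
\[
\pi:=\mathcal N(\bzero,\bI/\lambda)\otimes\mathrm{Uniform}(V),\qquad
\rho_{\bu}:=\mathcal N(\bw,\bI/\lambda)\otimes\nu .
\]
The two factors contribute $\lambda\|\bw\|_2^2/2\le\frac12$ and at most $\ln(2n)$ to the relative entropy.
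Under $\rho_{\bu}$, the variable $f_{\ba}(\bx)$ has mean $f_{\bu}(\bx)$.
It is the sum of a Gaussian of variance at most $1/\lambda$ and an independent variable bounded in absolute value by $\sqrt{k\tau/\lambda}$.
The Gaussian moment generating function and Hoeffding's lemma give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\bu\in\sU$, draw $\ba_1,\ba_2,\ldots$ independently from $\rho_{\bu}$.
Below, $\E$ and $\Pr$ refer to these draws only, with the sample held fixed.

\runin{Approximating the loss from below.}
Let $\eps_j^2:=2^{1-j}KL$ for $0\le j\le J$, and define
\[
f_0:=0,\qquad f_j:=2^{-j}\sum_{i=1}^{2^j}f_{\ba_i}\quad(1\le j<J).
\]
For each $\bx$ and $0\le j<J$ we have
\begin{equation}
\label{eq:tail}
\Pr\big(|f_j(\bx)-f_{\bu}(\bx)|>\eps_j\big)\le 2e^{-L}=\theta^2\le\eps_j^2\,\theta .
\end{equation}
For $j\ge1$, the first inequality is the Chernoff bound $2\exp(-2^j\eps_j^2/2K)$ that follows from Lemma~\ref{lem:random}.
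For $j=0$, it holds because $|f_{\bu}|\le\sqrt K\le\eps_0$, by Cauchy--Schwarz and $2L>1$.
The last inequality uses $2^j\le m$ and $2L>1$.

Now shift the residual before squaring:
\[
\psi_j:=\big(|y-\T(f_j(\bx))|-\eps_j\big)_+^2\quad(0\le j<J),\qquad \psi_J:=\ell_{\bu}.
\]
If $j<J$ and $|f_j-f_{\bu}|\le\eps_j$, then $\sqrt{\ell_{\bu}}-2\eps_j\le\sqrt{\psi_j}\le\sqrt{\ell_{\bu}}$, because $\T$ is $1$-Lipschitz.
Hence $0\le\ell_{\bu}-\psi_j\le4\eps_j\sqrt{\ell_{\bu}}$ in that case.
In every case $|\ell_{\bu}-\psi_j|\le4$.
By~\eqref{eq:tail}, at every point $(\bx,y)$ and for all $0\le j\le J$,
\[
\E(\ell_{\bu}-\psi_j)^2\le16\eps_j^2(\ell_{\bu}+\theta).
\]
Since $\eps_{j-1}^2=2\eps_j^2$ and $(a+b)^2\le2a^2+2b^2$, the increments $g_j:=\psi_j-\psi_{j-1}$ satisfy
\begin{equation}
\label{eq:second}
\E g_j^2\le96\,\eps_j^2(\ell_{\bu}+\theta)\qquad(1\le j\le J).
\end{equation}

\runin{Bounding each increment.}
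Let $q$ range over the integers $2,\ldots,2+\lfloor1/\theta\rfloor$, and put $\eta:=1/(48Jq\eps_j^2)$.
We claim that with probability at least $1-\delta$, for all $\bu\in\sU$, all $1\le j\le J$ and all $q$,
\begin{equation}
\label{eq:link}
\E(P-\hP)g_j\le\frac\eta2\,\E(P+\hP)g_j^2+\frac{2^j\Lambda}{\eta m}.
\end{equation}
For $j<J$, the increment $g_j$ is a fixed function of $\omega=(\ba_1,\ldots,\ba_{2^j})$ and $(\bx,y)$, and $\bu$ enters only through the law $\rho_{\bu}^{\otimes2^j}$ of $\omega$.
Apply Lemma~\ref{lem:dev} with prior $\pi^{\otimes2^j}$ and $\delta'=\theta\delta/(2J)$, and take a union bound over the at most $2J/\theta$ pairs $(j,q)$.
This gives~\eqref{eq:link}, because $2^j\ge2$ and so
\[
\KL\big(\rho_{\bu}^{\otimes2^j}\,\big\|\,\pi^{\otimes2^j}\big)+\ln\frac1{\delta'}
\le2^j\Big(\frac12+\ln(2n)+\frac12\ln\frac{2J}{\theta\delta}\Big)\le2^j\Lambda .
\]
For $j=J$, inequality~\eqref{eq:link} holds for every sample, since $|g_J|\le\frac\eta2g_J^2+\frac1{2\eta}$ and $2^J\Lambda\ge m$.

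\runin{Summing.}
Write $R=R(\bu)$ and $\hR=\hR(\bu)$.
By~\eqref{eq:second} and the definitions of $\eta$ and $\xi$, the right side of~\eqref{eq:link} is at most $(R+\hR+2\theta)/(Jq)+q\xi/J$.
As $|y|=1$, the function $\psi_0=(1-\eps_0)_+^2$ is constant, so $(P-\hP)\psi_0=0$.
Therefore
\[
R-\hR=\sum_{j=1}^J\E(P-\hP)g_j\le\frac{R+\hR+2\theta}{q}+q\xi .
\]
Subtracting $(R-\hR)/q$ from both sides and using $q\ge2$, we get
\[
R-\hR\le\frac{4(\hR+\theta)}{q}+2q\xi .
\]
Choose $q=2+\big\lfloor(\hR/\xi)^{1/2}\big\rfloor$, which is in the allowed range because $\hR\le4$ and $4\theta\le\xi$.
The right side is then at most $6(\xi\hR)^{1/2}+2\theta+4\xi$, which proves~\eqref{eq:uniform}.

Finally, $\hu$ minimizes $F$ on its support.
Comparing it with $\bzero$ gives $\hQ(\hu)+\lambda\|\hu\|_2^2\le1$, so $\hu\in\sU$ and $\hR(\hu)\le1$.
Comparing it with $(\bzero,\hbeta)$ gives $\hR(\hu)\le\hQ(\hu)\le\hQ(\bzero,\hbeta)$.
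\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $S$ attain the minimum in $\Rsrc_\lambda$.
Put $s:=|S|$, $\bar h:=\frac1s\sum_{i\in S}h_i$ and $b:=\hP(y\bar h)$.
Since $\hP h_i^2=1$, the definition of $\Rsrc_\lambda$ and Cauchy--Schwarz give
\[
\Rsrc_\lambda=(2-2b)+\frac\lambda s,\qquad
b^2\le\hP\bar h^2\le\frac{1+(s-1)\gamma}{s},\qquad |b|\le1 .
\]
Some $i\in S$ has $|\hP(yh_i)|\ge|b|$, and selecting $h_i$ alone gives the objective value $1-(\hP(yh_i))^2/(1+\lambda)$.
The first greedy step does at least as well, and later steps cannot increase $F$.
Using $1-b^2\le2-2b$, we obtain
\[
\hR(\hu)\le F(\hu)\le1-b^2+\frac{\lambda b^2}{1+\lambda}
\le(2-2b)+\frac\lambda s\cdot\frac{1+(s-1)\gamma}{1+\lambda}
\le(1+\kappa)\Rsrc_\lambda .
\]
Substitute this into~\eqref{eq:uniform}, and note that $6\sqrt{1+\kappa}\le7$ because $\kappa<1/6$.
\end{proof}

\end{document}
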